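\documentclass[11pt]{article}
\usepackage{times,fullpage,amsthm,amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\epsilon}

\title{Collaborative Learning without Broadcast:\\ Tight Bounds for Distributed Exploration on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tao, Zhang and Zhou (FOCS 2019) showed that $K$ agents who can broadcast need about $\ln K/\ln\ln K$ rounds to identify the best arm of a multi-armed bandit with near-linear speedup. We ask whether, on a network, these rounds of adaptivity can overlap with the rounds spent on moving information. For pairwise gossip and for bounded-degree expanders the two costs multiply: $\Theta(\ln^2K/\ln\ln K)$ rounds are necessary and sufficient, even with unbounded messages. For gossip we determine the optimal speedup for every number of rounds, up to logarithmic factors. Both results come from a general theorem. For every communication pattern, directed and time-varying ones included, the optimal fixed-time speedup equals a simple combinatorial parameter of the pattern, up to logarithmic factors and a factor of the number of rounds.
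\end{abstract}

\section{Introduction}

Agents that learn together communicate for two reasons. They have to pool their observations, and they have to redirect their effort in view of what was observed. When everybody can broadcast, pooling takes one step, and the round complexity measures only the second need. On a network both take time. In this paper we study how the two costs combine for \emph{best arm identification}.

\paragraph{Best Arm Identification.}
An instance consists of $n\ge2$ arms. Each pull of an arm returns an independent reward from that arm's unknown distribution on $[0,1]$. A unique arm $i^*$ has the largest mean, and $\Delta_i$ is the difference between the means of $i^*$ and $i$. The complexity of the instance is
\[
H=\sum_{i\ne i^*}\Delta_i^{-2}\ \ge\ n-1 .
\]
Up to logarithmic factors, $H$ pulls suffice for a single learner to find $i^*$, and in general they are necessary \cite{ABM10,KKS13}. We consider the \emph{fixed-time} variant, in which the algorithm is given a time budget $T$ but not $H$.

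\paragraph{Collaborative Best Arm Identification on a Network.}
There are $K\ge2$ agents, all with access to all arms. An $R$-round \emph{pattern} is a sequence $P=(G_1,\dots,G_{R-1})$ of directed graphs on $[K]$. In round $r$ each agent adaptively makes at most $t_r$ pulls, where the lengths $t_r\ge0$ are set in advance and $\sum_rt_r\le T$. After round $r<R$, agent $u$ sends all it knows to agent $v$ for each arc $(u,v)$ of $G_r$. The algorithm \emph{succeeds} if every agent outputs $i^*$ after round $R$. The agents know $P$ and share randomness.

Complete graphs give the broadcast model of \cite{HKKLS13,TZZ19}. Taking every $G_r$ to be the same undirected graph gives a \emph{fixed graph}. A pattern has \emph{fan-in $b$} if all in-degrees are at most $b-1$, so that an agent merges at most $b$ states per step, counting its own. In \emph{pairwise gossip} every $G_r$ is a matching and $b=2$. We also consider \emph{listening algorithms} of fan-in $b$, which have no prescribed pattern: after each round, an agent uses what it knows to choose $b-1$ others, and reads their states without notifying them.

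\paragraph{Speedup and the Recruitment Number.}
As in \cite{KZZ20}, we compare the running time with $H$ at a constant error probability. An algorithm with time budget $T$ has \emph{speedup} $\beta$ if it succeeds with probability at least $2/3$ on every instance with $H\le\beta T$. Let $\beta_P(T)$ be the supremum of the speedups achievable on $P$.

Write $(u,r)\preceq(v,r')$ if $r\le r'$ and there are agents $u=u_r,u_{r+1},\dots,u_{r'}=v$ such that, for each $s$, either $u_s=u_{s+1}$ or $(u_s,u_{s+1})\in G_s$. This is a partial order. For $u\ne v$ it says that the pulls of $u$ in round $r$ are known to $v$ when round $r'$ starts. A \emph{schedule} $\tau\in[R]^K$ gives each agent $v$ a round $\tau_v$ in which it \emph{joins}. One should think of $v$ as joining the effort on one particular arm. Let
\[
W_v(\tau)=\{u:(u,\tau_u)\preceq(v,\tau_v)\},\qquad w_v(\tau)=|W_v(\tau)| .
\]
Thus $w_v$ counts $v$ and the earlier joiners it has heard of. A random schedule has \emph{value} $\min_v1/\bE[1/w_v]$. The \emph{recruitment number} of $P$ is the largest possible value:
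\begin{equation}\label{eq:gamma}
\Gamma(P)=\max_{\mu}\ \min_{v\in[K]}\ \frac1{\bE_{\tau\sim\mu}[1/w_v(\tau)]}\ \in[1,K].
\end{equation}

\paragraph{Our Contributions.}
Table~\ref{tab} collects the round complexities. A tilde hides factors polylogarithmic in $KT$, and the algorithmic statements in this section assume that $T$ is at least as large as the factors they lose. We write $\log^+x=\max\{0,\log x\}$.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
communication & rounds for speedup $K/\alpha$ & UB/LB & ref.\\
\hline
broadcast & $\Theta(\log_\alpha K)$ & both & \cite{TZZ19}\\
\hline
fan-in $b$ & $O(\log_\alpha K\cdot\log_bK)$ & UB & simulating \cite{TZZ19}\\
 & $\Omega(\log_\alpha K+\log_bK)$ & LB & \cite{TZZ19} and counting\\
 & $\Omega(\log_\alpha K\cdot\log_bK)$ & LB & \bf new\\
\hline
bounded-degree expander, hypercube & $\Theta(\log_\alpha K\cdot\ln K)$ & both & \bf new LB\\
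\hline
pairwise gossip & $(\frac12+o(1))\log_\alpha K\cdot\log_2K$ & both & \bf new\\
\hline
\end{tabular}
\caption{Here $\ln^CK\le\alpha\le K^{1/3}$ and $\ln^CK\le T\le K^C$ for a large constant $C$. The last row also assumes $\ln\alpha=\omega(\ln\ln K)$ and $\ln\alpha=o(\ln K)$.}
\label{tab}
\end{table}

\begin{enumerate}
\item \emph{A characterization for every pattern.} We show that
\[
\tilde\Omega(\Gamma(P)/R)\le\beta_P(T)\le\tilde O(\Gamma(P))
\]
(Theorem~\ref{thm:lb} and Corollary~\ref{cor:ub}). On any fixed graph, the factor $R$ disappears if the algorithm may use $(1+o(1))R$ rounds (Lemma~\ref{lem:sparse}).

\item \emph{Adaptivity and aggregation multiply.} With pairwise gossip, $O(\ln K)$ steps suffice to compute any function of inputs that the agents hold at the start. Yet speedup $K/\ln^{C}K$ takes $\Theta(\ln^2K/\ln\ln K)$ rounds. The lower bound holds on every bounded-degree graph, and also for listening algorithms (Theorem~\ref{thm:product}).

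\item \emph{The whole tradeoff for gossip.} Up to logarithmic factors, the optimal speedup of $R$-round pairwise gossip is the solution $\beta$ of
\[
R-1=\log_2\beta+\sum_{j\ge0}\log_2^+\big(\beta\,(\beta/K)^j\big)
\]
(Theorem~\ref{thm:gossip}). For example, $\log_2K$, $\frac53\log_2K$ and $\frac94\log_2K$ rounds give speedups $\tilde\Theta(K^{1/2})$, $\tilde\Theta(K^{2/3})$ and $\tilde\Theta(K^{3/4})$. With $O(\ln K)$ rounds the speedup is $K^{1-\Omega(1)}$.

\item \emph{What volume growth does and does not determine.} On a vertex-transitive graph, the sizes of the balls determine the tradeoff up to a factor $4$ in rounds and logarithmic factors in speedup (Theorem~\ref{thm:growth}). Some loss in rounds is unavoidable. We give two Cayley graphs with identical ball sizes whose three-round speedups differ polynomially, and the better expander is the slower one (Theorem~\ref{thm:sep}).
\end{enumerate}
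We do not treat the fixed-confidence variant, or algorithms in which senders choose their recipients according to the rewards. We also ignore the cost of computing an optimal $\mu$ for a general pattern.

\paragraph{Related Works.}
Hillel et al.\ \cite{HKKLS13} introduced the broadcast model and showed that the optimal speedup with one communication step is $\tilde\Theta(\sqrt K)$. They mention network topology as a relevant issue but do not study it. The closest work to ours is that of Tao, Zhang and Zhou \cite{TZZ19}. They achieved speedup $\tilde\Omega(K^{1-1/R})$ in $R$ rounds, and proved that speedup $K/\alpha$ requires $\Omega(\ln K/(\ln\ln K+\ln\alpha))$ rounds. Later papers consider the top $m$ arms \cite{KZZ20}, the number of words sent \cite{KZ23}, and heterogeneous agents \cite{RVK22,KZ22}, all with broadcast or a coordinator. Batched exploration was studied in \cite{AAAK17}.

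We reuse several ideas from this line of work. Drawing the means independently from a prior with many scales comes from \cite{TZZ19}, as does running many copies of an algorithm at many budgets. Two ingredients of our algorithm come from \cite{HKKLS13}: agents keep pulling the winners of random subinstances, and the output is chosen among the heavily sampled arms. Our local subroutine is a form of sequential halving \cite{KKS13}.

Bandits on networks have mostly been studied for regret minimization, see e.g.\ \cite{SBHOJK13,CGMM16,CSGS20}. In convex optimization, Scaman et al.\ \cite{SBBLM17} proved lower bounds that multiply an iteration count by the diameter. They place different functions at distant nodes, which has no analogue here because all agents see the same arms. Woodworth et al.\ \cite{WWSMS18} model parallel stochastic optimization by an arbitrary dependency graph, much like our order $\preceq$, and give lower bounds in terms of its depth and size.

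\section{Techniques Overview}

We suppress logarithmic factors in this section.

\paragraph{Lower bound for arbitrary patterns.}
Suppose that $H=\beta T$, and that an agent has seen the work of $w$ agents on the best arm, that is, $wT$ rewards. In a hard instance about $H/(wT)=\beta/w$ arms look equally good at this precision. So the agent can pick out the best arm with probability only about $w/\beta$. This is the constraint $\bE[1/w_v]\le1/\beta$ behind \eqref{eq:gamma}.

The proof in \cite{TZZ19} eliminates one round at a time and reveals all of its outcomes to all agents. That would erase the network, so we instead read a schedule off the algorithm. Each agent marks one of its pulls at random. It joins at that moment if the marked pull is on the best arm, and otherwise it joins when it outputs. The random mark gives the correct weight to an agent that divides its time among many arms.

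\paragraph{Upper bound for arbitrary patterns.}
Conversely, we give every arm an independent random schedule. When a schedule asks an agent to join an arm, the agent compares that arm with the other arms that ask it to join with about the same $w$, and pulls only the top few. About $\beta/w$ arms can compete with the best arm at this precision, and each makes such a request with probability $O(w/\beta)$. Hence the best arm is never turned down, and its schedule is carried out in full.

\paragraph{Round-speedup tradeoffs.}
What remains is combinatorics. If $\Gamma\ge K/\alpha$, then some schedule has $\sum_v1/w_v\le\alpha$. Before the number of joiners can grow from $y$ to $2\alpha y$, some agent must hear of $2y$ joiners. At least $y$ of these are recent, so with pairwise gossip this takes $\log_2y$ new steps. Summing over $y=K/(2\alpha),K/(2\alpha)^2,\dots$ gives the product bound. The exact tradeoff has one more term, $\log_2\beta$, which accounts for delivering the evidence to the new joiners.

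\section{Lower Bound for Arbitrary Patterns}\label{sec:lb}

The goal of this section is the following bound. Its proof uses the time budget only through the fact that each agent makes at most $T$ pulls in total.

\begin{theorem}\label{thm:lb}
For every pattern $P$ and every $T\ge1$, we have $\beta_P(T)=O\big(\Gamma(P)\ln^3(2\Gamma(P))\big)$.
\end{theorem}

Both here and in Section~\ref{sec:ub} we view the knowledge of an agent as the history of a single learner.

\begin{fact}\label{fact:sim}
For any agent $v$, a single adaptive learner can simulate $v$ so that, whenever $v$ is about to pull or to output, the learner has made exactly the pulls known to $v$. The same holds for listening algorithms.
\end{fact}
\begin{proof}
To simulate the pair $(v,r)$, first simulate $(v,r-1)$, which determines the in-neighbors $u$ of $v$ in step $r-1$. Then simulate each $(u,r-1)$, and finally make the pulls of $v$ in round $r$. Pairs that were simulated before are skipped.
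\end{proof}

\subsection{The Hard Input Distribution}

Fix $n\ge3$ and set $\lambda=\ln n$. Each arm independently receives a uniformly random \emph{type} $k\in\{0,\dots,n-1\}$. An arm of type $k$ is Bernoulli with mean $\frac12-\eps_k$, where
\[
\eps_k=\tfrac14\sqrt{k/(nT)} .
\]
We call an arm of type $0$ a \emph{top} arm. Let $\E_0$ be the event that there is exactly one top arm and $H\le32nT(1+\lambda)$. There is exactly one top arm with probability $(1-1/n)^{n-1}\ge1/e$. Given this, $\bE[H]=16nT\sum_{k=1}^{n-1}1/k\le16nT(1+\lambda)$. By Markov's inequality,
\begin{equation}\label{eq:E0}
\Pr[\E_0]\ge1/(2e).
\end{equation}

The next lemma says that one cannot point to a top arm without having pulled that very arm many times, however much is known about the others.

\begin{lemma}\label{lem:name}
Suppose that a single learner adaptively makes a bounded number of pulls and then names an arm $a$. Let $N$ be the number of its pulls on $a$. Then, with $T/0=\infty$,
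\[
\bE\big[\mathbf 1\{a\text{ is top}\}\cdot\min\{1,T/N\}\big]\le22\lambda^2/n .
\]
\end{lemma}
\begin{proof}
We first show that for every $y\ge1$,
\begin{equation}\label{eq:name}
\Pr[a\text{ is top and }N\le yT]\le21y\lambda/n .
\end{equation}
Let $x=yT$. Sample the reward sequence of each arm in advance, and let $D_i(m)$ be the sum of the first $m$ rewards of arm $i$ minus $m/2$. By Lemma~\ref{lem:hoeffding}, the probability that some top arm $i$ has $\max_{m\le x}D_i(m)>\sqrt{x\lambda}$ is at most $n\cdot\frac1n\cdot e^{-2\lambda}=n^{-2}$.

Now fix the learner's randomness and a history in which $N\le x$ and $D:=D_a(N)\le\sqrt{x\lambda}$. Both the prior and the likelihood of the history factor over the arms. So the posterior probability that $a$ is top is $1/\sum_k\mathrm{LR}_k$, where
\[
\mathrm{LR}_k=(1-4\eps_k^2)^{N/2}\left(\frac{1-2\eps_k}{1+2\eps_k}\right)^{D}.
\]
For $0\le\eps\le1/4$ we have $\ln(1-4\eps^2)\ge-8\eps^2$ and $0\le\ln\frac{1+2\eps}{1-2\eps}\le8\eps$. If $k\le n/(y\lambda)$, then $\eps_k^2\le1/(16x\lambda)$, and hence
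\[
\ln\mathrm{LR}_k\ge-4\eps_k^2x-8\eps_k\sqrt{x\lambda}\ge-3 .
\]
There are at least $n/(y\lambda)$ such types, so the posterior probability is at most $e^3y\lambda/n$. Adding $n^{-2}$ gives \eqref{eq:name}. The expectation in the lemma equals
\[
\int_0^1\Pr[a\text{ is top and }N\le T/s]\,ds\le\frac1n+\int_{1/n}^1\frac{21\lambda}{ns}\,ds\le\frac{22\lambda^2}n .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\begin{lemma}\label{lem:extract}
Suppose that an algorithm on $P$ has speedup at least $32n(1+\lambda)$. Then there is a random schedule of value at least $n/(720\lambda^2)$. For a listening algorithm the same holds, with a random pattern of the same fan-in that may be correlated with the schedule.
\end{lemma}
\begin{proof}
By adding unused pulls in round $R$, assume that each agent makes exactly $T$ pulls. Run the algorithm on the hard distribution, and let $\mathcal S$ be the event that $\E_0$ holds and the algorithm succeeds. By \eqref{eq:E0}, $\Pr[\mathcal S]\ge1/(3e)$.

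For $j\in[T]$, let $a_{v,j}$ and $r_{v,j}$ be the arm and the round of the $j$-th pull of agent $v$. Let $a_{v,T+1}$ be its output, and let $r_{v,T+1}=R$. Let $N_{v,j}$ be the number of pulls on $a_{v,j}$ known to $v$ just before this action, and put
\[
\phi_{v,j}=\mathbf 1\{a_{v,j}\text{ is top}\}\cdot\min\{1,T/N_{v,j}\}.
\]
Fact~\ref{fact:sim} and Lemma~\ref{lem:name} give $\bE[\phi_{v,j}]\le22\lambda^2/n$ for all $v$ and all $j\le T+1$.

Draw $U_1,\dots,U_K$ uniformly from $[T]$, independently of each other and of the run. On $\mathcal S$, let $j(v)=U_v$ if $a_{v,U_v}=i^*$, and let $j(v)=T+1$ otherwise. In both cases $a_{v,j(v)}=i^*$. Define $\tau_v=r_{v,j(v)}$.

Fix $v$, and condition on $U_v$ and on an instance and a run in $\mathcal S$. This also fixes the pattern of a listening algorithm. Consider the pulls on $i^*$ that other agents made and that are known to $v$ in round $\tau_v$. Write their number as $mT$, so that $N_{v,j(v)}\le(1+m)T$. Let $Z$ be the number of agents $u\ne v$ whose $U_u$-th pull is one of them. All these agents belong to $W_v(\tau)$, so $w_v\ge1+Z$. As $Z$ is a sum of independent indicators with $\bE[Z]=m$,
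\[
\bE\Big[\frac1{1+Z}\Big]=\int_0^1\bE[s^Z]\,ds\le\int_0^1e^{-m(1-s)}\,ds\le\frac2{1+m}\le2\phi_{v,j(v)} .
\]
Removing the conditioning, we obtain
\[
\bE[\mathbf 1_{\mathcal S}/w_v]\le2\,\bE[\phi_{v,U_v}]+2\,\bE[\phi_{v,T+1}]\le88\lambda^2/n .
\]
Therefore $\bE[1/w_v\mid\mathcal S]\le264e\lambda^2/n\le720\lambda^2/n$ for every $v$. The law of $\tau$ given $\mathcal S$ is the required random schedule.
\end{proof}

Now suppose that an algorithm has speedup $\beta$. Since $\Gamma(P)\ge1$, we may assume that $\beta$ exceeds a large constant. Lemma~\ref{lem:extract} with $n=\lfloor\beta/(64\ln\beta)\rfloor$ gives a random schedule of value $\Omega(\beta/\ln^3\beta)$, and Theorem~\ref{thm:lb} follows.

\section{Distributed Algorithms for Arbitrary Patterns}\label{sec:ub}

We now turn any random schedule into an algorithm. We say that a random schedule has \emph{$Q$ active rounds} if all joining rounds lie in a fixed set of size $Q$. One can always take $Q=R$.

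\begin{theorem}\label{thm:ub}
Let $\mu$ be a random schedule on $P$ with value $\gamma$ and $Q$ active rounds, and let $L=\lceil\log_2(2nKT)\rceil$. There is an algorithm on $P$ with time budget $T$ that fails on any instance with probability at most
\[
3nK\exp\left(-\frac{T}{10^4\,QL^3\,(1+H/\gamma)}\right).
\]
\end{theorem}

If $H\le KT$, then $n\le KT+1$ and $L=O(\ln(KT))$. So the theorem has the following consequence.

\begin{corollary}\label{cor:ub}
There is a universal constant $c$ such that if $T\ge cQ\ln^4(KT)$, then $\beta_P(T)\ge\gamma/(cQ\ln^4(KT))$.
\end{corollary}

On a fixed graph a few active rounds always suffice. The proof of the next lemma is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:sparse}
If a fixed graph has an $R$-round random schedule of value $\gamma$, then it has a random schedule of value at least $\gamma/2$ with at most $(1+2/\log_2K)R$ rounds, of which $O(\ln^2K)$ are active.
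\end{lemma}

\subsection{The Basic Algorithm}

The basic algorithm has a parameter $t\le T$, which is a power of two. Its purpose is to supply each agent with many rewards of the best arm. Assume $Q\le T$, since otherwise Theorem~\ref{thm:ub} is trivial, and set $q=3L$.

Define the \emph{level} of $v$ in $\tau$ to be $\ell_v(\tau)=\lfloor\log_2w_v(\tau)\rfloor$. By Markov's inequality,
\begin{equation}\label{eq:level}
\Pr_{\tau\sim\mu}[\ell_v(\tau)=\ell]\le2^{\ell+1}/\gamma .
\end{equation}
An agent orders the rewards it knows as in Fact~\ref{fact:sim}. The first $m$ known rewards of an arm, when they exist, are then a prefix of an i.i.d.\ sequence, and Hoeffding's inequality applies to them.

\begin{quote}
\textbf{Basic Algorithm.} Using shared randomness, draw $\tau^i\sim\mu$ independently for each arm $i$. In each active round $r$, and for each level $0\le\ell\le\log_2K$, agent $v$ forms the list
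\[
\Lambda(v,r,\ell)=\{i:\tau^i_v=r\text{ and }\ell_v(\tau^i)=\ell\}
\]
and treats it as follows.
\begin{enumerate}
\item If $\ell=0$, truncate the list arbitrarily to at most $qt$ arms. Then, for each power of two $m<t$ in increasing order, pull every remaining arm $m$ times and keep the $qt/(2m)$ arms with the largest averages over these pulls.
\item If $\ell\ge1$, let $m=2^{\ell-1}t$. Discard the arms of which fewer than $m$ rewards are known at the start of the round. Of the others, keep the $q$ arms whose first $m$ known rewards have the largest averages.
\item Pull each remaining arm $t$ times.
\end{enumerate}
\end{quote}
If there are fewer arms than a step may keep, it keeps all of them. Each iteration of Step 1 and each execution of Step 3 takes at most $qt$ pulls. An agent performs at most $\log_2t+\log_2K+1\le L$ of these per active round. So the running time is at most $QLqt=3QL^2t$.

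\begin{lemma}\label{lem:basic}
Let $t\ge96H/\gamma$ and fix an agent $v$. With probability at least $3/4$, agent $v$ knows at least $\gamma t/8$ rewards of $i^*$ at the end of the basic algorithm.
\end{lemma}
\begin{proof}
Call each iteration of Step 1, and each execution of Step 2, a \emph{selection}. A selection at level $\ell$ uses $m$ rewards per arm and keeps $k$ arms, where in all cases
\[
k\ge q\qquad\text{and}\qquad km=2^{\ell-1}qt .
\]
Call an arm $i\ne i^*$ a \emph{rival} for this selection if $\Delta_i\le2\sqrt{q/m}$. There are at most $4qH/m$ rivals. They enter the list independently, and by \eqref{eq:level} the expected number that do is at most
\[
\frac{4qH}m\cdot\frac{2^{\ell+1}}\gamma=\frac{16kH}{\gamma t}\le\frac k6 .
\]
By Lemma~\ref{lem:chernoff}, the list contains fewer than $k$ rivals except with probability $2^{-q}$. By Lemma~\ref{lem:hoeffding}, all averages used in the selection are within $\sqrt{q/m}$ of their means except with probability $2ne^{-2q}$. When both hold, only rivals can tie with or beat $i^*$, so $i^*$ is kept if it takes part in the comparison.

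Similarly, a list of level $0$ contains at most $2(n-1)/\gamma\le qt/6$ suboptimal arms in expectation. So its truncation removes nothing, except with probability $2^{-q}$. There are at most $KQL$ selections and truncations in total. All the events above therefore hold simultaneously, except with probability
\[
3nKQL\,2^{-q}\le\tfrac32L\,2^{-2L}\le1/8 .
\]

Assume that they hold, and write $\tau=\tau^{i^*}$. We show by induction on $\tau_u$ that every agent $u$ pulls $i^*$ in Step 3 of round $\tau_u$. This is immediate if $\ell_u(\tau)=0$. Suppose that $\ell_u(\tau)=\ell\ge1$. The other members of $W_u(\tau)$ join before $u$, and there are at least $2^\ell-1\ge2^{\ell-1}$ of them. By induction $u$ knows $2^{\ell-1}t$ rewards of $i^*$ at the start of round $\tau_u$. So $i^*$ takes part in the comparison and is kept.

It follows that $v$ knows at least $w_v(\tau)\,t$ rewards of $i^*$. Finally, $\Pr[w_v(\tau)<\gamma/8]\le1/8$ by Markov's inequality.
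\end{proof}

\subsection{Algorithm for General Parameter Settings}

The right value of $t$ depends on $H$, so we try all values. Copies with a wrong value do no harm, because the copies contribute rewards and not votes.

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $M$ be the largest power of two with $3QL^3M\le T$, and let $t^*\ge1$ be the smallest power of two with $t^*\ge96H/\gamma$. Then $M>T/(6QL^3)$ and $t^*\le192(1+H/\gamma)$. If $T<3QL^3$ or $t^*>M$, the claimed bound exceeds $1$, so assume otherwise.
\begin{quote}
\textbf{Meta Algorithm.} For each $t=1,2,4,\dots,M$, run $M/t$ independent copies of the basic algorithm. All copies run in parallel, and each uses only its own rewards. At the end, each agent pools the rewards it knows from all copies. Among the arms with at least $m^*=\lceil\gamma M/16\rceil$ known rewards, it outputs one whose first $m^*$ rewards have the largest average. If there is no such arm, it outputs any arm.
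\end{quote}
There are at most $L$ values of $t$, so the running time is at most $3QL^3M\le T$.

Fix an agent. By Lemma~\ref{lem:hoeffding}, the event of Lemma~\ref{lem:basic} holds in at least half of the copies with $t=t^*$, except with probability $e^{-M/(8t^*)}$. The agent then knows at least $m^*$ rewards of $i^*$. Let $\Delta_{\min}=\min_{i\ne i^*}\Delta_i\ge H^{-1/2}$. Every average in the final comparison errs by less than $\Delta_{\min}/2$, except with probability
\[
2ne^{-m^*\Delta_{\min}^2/2}\le2ne^{-\gamma M/(32H)} .
\]
If neither exception occurs, the agent outputs $i^*$. A union bound over the agents completes the proof.
\end{proof}

\section{Round-Speedup Tradeoffs for Bounded Fan-In}\label{sec:gossip}

We prove two theorems in this section. The first gives the order of the round complexity.

\begin{theorem}\label{thm:product}
Let $C$ be a sufficiently large constant, and let $K$ be sufficiently large. Suppose that $\ln^CK\le\alpha\le K^{1/3}$ and $\ln^CK\le T\le K^C$. The number of rounds needed for speedup $K/\alpha$ is
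\begin{enumerate}
\item $\Theta(\log_\alpha K\cdot\log_bK)$ with fan-in $b\in[2,K]$, both for the best pattern and for listening algorithms;
\item $\Theta(\log_\alpha K\cdot\ln K)$ on the hypercube and on bounded-degree graphs of diameter $O(\ln K)$.
\end{enumerate}
\end{theorem}

The second loses nothing in the number of rounds. For $1\le\beta<K$ define
\[
\Psi(\beta)=\log_b\beta+\sum_{j\ge0}\log_b^+\big(\beta\,(\beta/K)^j\big).
\]
This function is continuous and increases strictly from $0$ to $\infty$.

\begin{theorem}\label{thm:gossip}
Let $b\ge2$ and $R\ge1$ be integers, and let $\beta^*$ satisfy $\Psi(\beta^*)=R-1$.
\begin{enumerate}
\item Every $R$-round pattern $P$ of fan-in $b$ has $\Gamma(P)=O(\beta^*\ln^2K)$.
\item Some $R$-round pattern of fan-in $b$ has a random schedule of value $\Omega(\beta^*/(b^2\ln K))$ with $O(\ln K)$ active rounds. For $b=2$ this pattern consists of matchings.
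\end{enumerate}
Consequently, for constant $b$ and $T\ge\ln^C(KT)$, the optimal $R$-round speedup is $\tilde\Theta(\beta^*)$.
\end{theorem}

The last sentence follows from the two items by Theorem~\ref{thm:lb} and Corollary~\ref{cor:ub}. Summing the arithmetic progression in $\Psi$ gives the last row of Table~\ref{tab}.

\subsection{Proof of Theorem~\ref{thm:product}}

We say that a pattern has \emph{growth at most $V$} if $|\{u:(u,r-d)\preceq(v,r)\}|\le V(d)$ for all $v$, $r$ and $0\le d<r$. Let $\rho(m)=\min\{d\ge0:V(d)\ge m\}$. The following lemma shows that the time to gather information has to be paid again at every scale.

\begin{lemma}[Gathering Lemma]\label{lem:gather}
Suppose that a pattern of growth at most $V$ has a random schedule of value at least $4\beta$. Let $v_0$ be an agent, let $U$ be a set containing every $u$ with $(u,1)\preceq(v_0,R)$, and let $\alpha=|U|/\beta$. Then
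\[
R-1\ge\sum_{j\ge0}\rho(\beta\alpha^{-j}).
\]
For $U=[K]$, this remains true if the pattern is random and correlated with the schedule.
\end{lemma}
\begin{proof}
Since $w_{v_0}\le|U|$, we have $\alpha\ge4$. The expectation of $|U|/w_{v_0}+\sum_{u\in U}1/w_u$ is at most $\alpha/2$. So we can fix an outcome in which
\[
w_{v_0}\ge2\beta\qquad\text{and}\qquad\sum_{u\in W_{v_0}}1/w_u\le\alpha/2 .
\]
Sort $W_{v_0}$ by joining round. Let $y_j=\beta\alpha^{-j}$, let $s_j$ be the joining round of the $\lceil y_j\rceil$-th member, and let $s_{-1}=R$.

For every $j\ge0$ there is a member $v$ with $\tau_v\le s_{j-1}$ and $w_v\ge2y_j$. For $j=0$ we take $v_0$. For $j\ge1$, the values $1/w_u$ of the first $\lceil y_{j-1}\rceil$ members sum to at most $\alpha/2$, so one of these members has $w_v\ge2y_{j-1}/\alpha=2y_j$.

By transitivity $W_v\subseteq W_{v_0}$, and fewer than $y_j$ members of $W_{v_0}$ join before round $s_j$. Hence at least $y_j$ agents $u\in W_v$ satisfy
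\[
(u,s_j)\preceq(u,\tau_u)\preceq(v,\tau_v)\preceq(v,s_{j-1}).
\]
This gives $s_{j-1}-s_j\ge\rho(y_j)$, and summing over $j$ proves the lemma.
\end{proof}

As a check, consider broadcast, where $\rho(m)=1$ for $1<m\le K$. The lemma gives $\Gamma\le4K^{1-1/R}$, in agreement with the algorithm of \cite{TZZ19}.

\begin{proof}[Proof of Theorem~\ref{thm:product}]
By Lemma~\ref{lem:extract}, speedup $K/\alpha$ yields a random schedule of value at least $4K/\alpha'$ for some $\alpha'=\Theta(\alpha\ln^3K)$. Here $\alpha'\le\sqrt K$ and $\ln\alpha'=\Theta(\ln\alpha)$. Lemma~\ref{lem:gather} with $U=[K]$ gives
\[
R-1\ge\sum_{j\ge1}\rho\big(K/(\alpha')^{j}\big)\ge\big\lfloor\tfrac12\log_{\alpha'}K\big\rfloor\cdot\rho(\sqrt K)=\Omega\big(\log_\alpha K\cdot\rho(\sqrt K)\big).
\]
With fan-in $b$ we can take $V(d)=b^d$, so $\rho(\sqrt K)\ge\frac12\log_bK$. This covers bounded-degree graphs. On the hypercube $V(d)=\sum_{i\le d}\binom{\log_2K}{i}$, so $\rho(\sqrt K)=\Omega(\ln K)$.

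For the upper bounds, suppose that every agent can reach every other in $D$ steps. On a fixed graph $D$ is the diameter. With fan-in $b$ we can take $D=\lceil\log_bK\rceil$: in step $s$, agent $v$ reads the agents $v+ib^{s-1}\bmod K$ for $1\le i<b$.

Let $h=\lceil\sqrt\alpha\rceil$ and order the agents at random. For $j=1,\dots,\lceil\log_hK\rceil$, those among the first $h^j$ agents who have not yet joined do so in round $1+(j-1)D$. They have $w_v\ge h^{j-1}$, so each $j$ contributes at most $h/K$ to $\bE[1/w_v]$. By Corollary~\ref{cor:ub}, we get speedup $\Omega(K/(\sqrt\alpha\ln^6K))\ge K/\alpha$ in $O(D\log_\alpha K)$ rounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gossip}}

\paragraph{The First Item.}
We will show that $\Gamma(P)\le16R\beta^*$. This suffices: if $R-1\ge2\log_2^2K\ge\Psi(K/2)$, then $\beta^*\ge K/2$ and the first item is trivial.

Take a random schedule of value $\gamma=\Gamma(P)$, and let $\beta=\gamma/(16R)$ and $\alpha=K/\beta$. We may assume $\beta>1$, and we have to show $\Psi(\beta)\le R-1$. Unlike in Lemma~\ref{lem:gather}, we do not fix an outcome. Instead we track how likely an agent is to have joined, after discarding the outcomes in which unusually many agents join early.

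Let $\mathcal F_0$ be the sure event. For $r=1,\dots,R$ define
\[
f_r=\max_v\Pr[\{\tau_v\le r\}\cap\mathcal F_{r-1}],\qquad
\mathcal F_r=\mathcal F_{r-1}\cap\big\{|\{u:\tau_u\le r\}|\le2RKf_r\big\}.
\]
Markov's inequality gives $\Pr[\mathcal F_{r-1}\setminus\mathcal F_r]\le1/(2R)$. Hence $f_R=\Pr[\mathcal F_{R-1}]\ge1/2$. Put $y_r=2\beta f_r$, so that $y_R\ge\beta$.

\begin{claim}\label{cla:step}
If $y_r>1$, then there is a round $r'<r$ with $y_{r'}\ge y_r/\alpha$ and $b^{r-r'}\ge y_r^2/y_{r'}$.
\end{claim}
\begin{proof}
Let $v$ attain the maximum in the definition of $f_r$, and let $x=\gamma f_r/2=4Ry_r>4$. Since $\Pr[w_v\le x]\le x/\gamma=f_r/2$, the event
\[
\mathcal G=\{\tau_v\le r\}\cap\{w_v>x\}\cap\mathcal F_{r-1}
\]
has probability at least $f_r/2$.

Let $s$ be the last round before $r$ with $y_s<y_r/\alpha$, and let $s=0$ if there is none. If $s\ge1$, then on $\mathcal F_{r-1}$ at most $2RKf_s=R\alpha y_s<x/4$ agents join by round $s$. So in either case, on $\mathcal G$ more than $x-1-x/4>x/2$ agents $u$ satisfy $s<\tau_u<r$ and $(u,\tau_u)\preceq(v,r)$.

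For each $r'$, the agents $u$ with $(u,r')\preceq(v,r)$ form a fixed set of size at most $b^{r-r'}$. Each of them satisfies $\Pr[\{\tau_u=r'\}\cap\mathcal F_{r-1}]\le f_{r'}$. Taking expectations,
\[
\frac x2\cdot\frac{f_r}2\le\sum_{s<r'<r}b^{r-r'}f_{r'},
\qquad\text{that is,}\qquad
Ry_r^2\le\sum_{s<r'<r}b^{r-r'}y_{r'} .
\]
Some term of the last sum is at least $y_r^2$, and its index satisfies $y_{r'}\ge y_r/\alpha$ by the choice of $s$.
\end{proof}

Starting from $r=R$, apply Claim~\ref{cla:step} for as long as possible. This yields decreasing rounds whose $y$-values $z_0,\dots,z_J$ satisfy $z_j\ge\beta\alpha^{-j}$, with $z_j>1$ for $j<J$ and $z_J\le1$. In particular, $\beta\alpha^{-j}\le1$ for $j\ge J$. Therefore
\[
R-1\ge\sum_{j<J}(2\log_bz_j-\log_bz_{j+1})=\log_bz_0-\log_bz_J+\sum_{j<J}\log_bz_j\ge\Psi(\beta).
\]

\paragraph{The Second Item.}
We may assume $\beta^*\ge b$, since letting everybody join in round $1$ has value $1$. Set
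\[
k=\lfloor\log_bK\rfloor,\qquad e_0=\lfloor\log_b\beta^*\rfloor-1,\qquad a=k-e_0,\qquad e_j=\max\{0,e_0-ja\},
\]
and let $J$ be the first index with $e_J=0$. Since $a>\log_b(K/\beta^*)$, we have $e_j\le\log_b^+(\beta^*(\beta^*/K)^j)$.

Identify $b^k$ of the agents with $[b]^k$. To \emph{sweep} a coordinate means to spend one step in which agents that differ only in that coordinate exchange their states. The pattern has phases $j=J-1,\dots,0$. Phase $j$ sweeps the coordinates in the two blocks
\[
\{1,\dots,e_j\}\qquad\text{and}\qquad\{a+e_{j+1}+1,\dots,a+e_j\},
\]
which are disjoint because $e_j\le a+e_{j+1}$. The total number of steps is
\[
\sum_{j<J}(2e_j-e_{j+1})=e_0+\sum_{j<J}e_j\le\Psi(\beta^*)-1=R-2 .
\]

For the schedule, draw $z\in[b]^k$ uniformly, and let $A_j=\{v:v_i=z_i\text{ for all }i>a+e_j\}$. Thus $A_J\subseteq\dots\subseteq A_0=[b]^k$. The agents in $A_J$ join in round $1$, and those in $A_j\setminus A_{j+1}$ join right after phase $j$.

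In phase $j$, an agent $v\in A_j$ hears from every agent that agrees with it outside the two blocks. Of these, the $b^{e_j}$ agents that agree with $z$ on the second block belong to $A_{j+1}$. Hence
\[
\bE[1/w_v]\le\sum_{j=0}^J\Pr[v\in A_j]\,b^{-e_j}=(J+1)\,b^{-e_0}=O(b^2\ln K/\beta^*).
\]
In one more step, each of the other $K-b^k$ agents reads an agent of $[b]^k$ and then joins. Its $w$ is at least that of the agent it reads. For $b=2$ we have $K-b^k<b^k$, so this step can also be a matching. \qed

\section{Round-Speedup Tradeoffs for Fixed Graphs}

On a fixed graph, $(u,r)\preceq(v,r')$ holds exactly when $\mathrm{dist}(u,v)\le r'-r$. Let $G$ be a connected graph in which, for each $d$, all balls of radius $d$ have the same size $V(d)$. Every connected vertex-transitive graph is of this kind. With $\rho$ as in Section~\ref{sec:gossip}, define for $1\le\beta\le K/2$
\[
\Phi(\beta)=\min_{2\le\alpha\le K/\beta}\ \sum_{j\ge0}\rho(\beta\alpha^{1-j}).
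\]
The minimum reflects a choice of team size $\alpha\beta$: a larger team needs fewer stages but is spread over a larger ball.

\begin{theorem}\label{thm:growth}
Let $P$ be the $R$-round pattern of such a graph $G$.
\begin{enumerate}
\item If $R-1<\Phi(\beta)/2$, then $\Gamma(P)<4\beta$, and so $\beta_P(T)=\tilde O(\beta)$.
\item If $R-1\ge2\Phi(\beta)$, then there is a random schedule of value $\Omega(\beta/\ln^2K)$ with $O(\ln K)$ active rounds, and so $\beta_P(T)=\tilde\Omega(\beta)$ for $T\ge\ln^C(KT)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first item, suppose that $\Gamma(P)\ge4\beta$. Apply Lemma~\ref{lem:gather} with $U$ the ball of radius $R-1$ around $v_0$, so that $4\le\alpha=|U|/\beta\le K/\beta$. We also have $R-1\ge\rho(|U|)=\rho(\alpha\beta)$. Adding the two inequalities gives $2(R-1)\ge\Phi(\beta)$.

For the second item, let $\alpha$ attain the minimum. Put $m_j=\beta\alpha^{1-j}$ and $d_j=\rho(m_j)$. Let $J$ be the last index with $m_J\ge1$, so that $1\le J\le1+\log_2K$. Define $s_J=1$ and $s_j=s_{j+1}+d_j+d_{j+1}$ for $j<J$. Then $s_0\le1+2\Phi(\beta)\le R$.

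Make each vertex a \emph{center} independently with probability $p=\min\{1,(\ln K)/m_0\}$. For each center $c$ and each $1\le j\le J$, let $A_j(c)$ be a uniformly random set of $\lceil m_j\rceil$ vertices within distance $d_j$ of $c$. The \emph{index} of $v$ is the largest $j$ such that $v$ lies in some $A_j(c)$, or $0$ if there is none. An agent of index $j$ joins in round $s_j$. Note that all members of $A_j(c)$ join by round $s_j$.

An agent $v$ has index $j\ge1$ with probability at most $V(d_j)\cdot p\cdot\lceil m_j\rceil/V(d_j)\le2pm_j$. In this case $w_v\ge m_{j+1}$. Indeed, this is trivial for $j=J$, and for $j<J$ the triangle inequality shows that $v\in A_j(c)$ implies $A_{j+1}(c)\subseteq W_v$. Likewise, an agent of index $0$ has $w_v\ge m_1=\beta$ if there is a center within distance $d_0$. There is no such center with probability at most $1/K$. Altogether,
\[
\bE[1/w_v]\le2Jp\alpha+1/\beta+1/K=O(\ln^2K/\beta).\qedhere
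\]
\end{proof}

Our last theorem shows that no formula in terms of ball sizes can replace $\Gamma$ when the number of rounds is given exactly. Evidence must reach many agents from the \emph{same} small group, and a pseudorandom graph makes this harder.

\begin{theorem}\label{thm:sep}
For infinitely many $K$, there are two Cayley graphs on $K$ vertices, of the same degree and both of diameter two, whose three-round patterns have recruitment numbers $\Omega(K^{3/5})$ and $\tilde O(K^{8/15})$, respectively.
\end{theorem}
\begin{proof}
Let $a=2^k$ be large and let $K=a^5$. The vertex set is the group $(\mathbb F_2^k)^5$.

In the first graph, distinct vertices $u$ and $v$ are adjacent if $u_1=v_1$ or $u_2=v_2$. The degree is $D=2a^4-a^3-1=\Theta(K^{4/5})$ and the diameter is two. Draw a uniformly random vertex $z$. The $a^2$ agents that agree with $z$ on the first three coordinates join in round $1$. The other agents with $v_1=z_1$ join in round $2$, and have $w_v\ge a^2$. The rest join in round $3$. Each of them is adjacent to the $a^3$ agents $u$ with $u_1=z_1$ and $u_2=v_2$. Thus
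\[
\bE[1/w_v]\le a^{-3}+a^{-1}a^{-2}+a^{-3}=3K^{-3/5}.
\]

The second graph is a Cayley graph of degree $D$ and diameter two whose nontrivial eigenvalues are at most $\theta=O(\sqrt{D\ln K})$ in absolute value. We construct it in Appendix~\ref{app:proofs}. Let $\alpha=K/\Gamma$, where $\Gamma$ is its three-round recruitment number. We may assume $\alpha\le K^{7/15}$. Fix a schedule with $\sum_v1/w_v\le\alpha$, and let $A_r$ be the set of agents that join in round $r$. Then $|A_1|\le\alpha$, and the Cauchy--Schwarz inequality gives $|A_r|^2\le\alpha\sum_{v\in A_r}w_v$. For $r=2$, Lemma~\ref{lem:mixing} yields
\[
|A_2|^2\le\alpha\big(|A_2|+e(A_1,A_2)\big)\le\alpha\Big(|A_2|+\frac DK\alpha|A_2|+\theta\sqrt{\alpha|A_2|}\Big).
\]
Hence $|A_2|=O\big(\alpha(1+\alpha D/K+\theta^{2/3})\big)=\tilde O(\alpha K^{4/15})$. In particular $|A_3|\ge K/2$. For $r=3$ we get
\[
K^2/4\le\alpha\big(K(1+|A_1|)+D|A_2|\big)=\tilde O(\alpha^2K^{16/15}).
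\]
So $\alpha=\tilde\Omega(K^{7/15})$, which means that $\Gamma=\tilde O(K^{8/15})$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AAAK17} A.~Agarwal, S.~Agarwal, S.~Assadi, and S.~Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In \emph{COLT}, 2017.
\bibitem{AC88} N.~Alon and F.~R.~K.~Chung. Explicit construction of linear sized tolerant networks. \emph{Discrete Mathematics}, 72, 1988.
\bibitem{AR94} N.~Alon and Y.~Roichman. Random Cayley graphs and expanders. \emph{Random Structures \& Algorithms}, 5, 1994.
\bibitem{ABM10} J.-Y.~Audibert, S.~Bubeck, and R.~Munos. Best arm identification in multi-armed bandits. In \emph{COLT}, 2010.
\bibitem{CGMM16} N.~Cesa-Bianchi, C.~Gentile, Y.~Mansour, and A.~Minora. Delay and cooperation in nonstochastic bandits. In \emph{COLT}, 2016.
\bibitem{CSGS20} R.~Chawla, A.~Sankararaman, A.~Ganesh, and S.~Shakkottai. The gossiping insert-eliminate algorithm for multi-agent bandits. In \emph{AISTATS}, 2020.
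\bibitem{HKKLS13} E.~Hillel, Z.~Karnin, T.~Koren, R.~Lempel, and O.~Somekh. Distributed exploration in multi-armed bandits. In \emph{NIPS}, 2013. arXiv:1311.0800.
\bibitem{KKS13} Z.~Karnin, T.~Koren, and O.~Somekh. Almost optimal exploration in multi-armed bandits. In \emph{ICML}, 2013.
\bibitem{KZ22} N.~Karpov and Q.~Zhang. Parallel best arm identification in heterogeneous environments. arXiv:2207.08015.
\bibitem{KZ23} N.~Karpov and Q.~Zhang. Communication-efficient collaborative best arm identification. In \emph{AAAI}, 2023. arXiv:2208.09029.
\bibitem{KZZ20} N.~Karpov, Q.~Zhang, and Y.~Zhou. Collaborative top distribution identifications with limited interaction. In \emph{FOCS}, 2020. arXiv:2004.09454.
\bibitem{RVK22} C.~R\'eda, S.~Vakili, and E.~Kaufmann. Near-optimal collaborative learning in bandits. In \emph{NeurIPS}, 2022. arXiv:2206.00121.
\bibitem{SBBLM17} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee, and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In \emph{ICML}, 2017.
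\bibitem{SBHOJK13} B.~Sz\"or\'enyi, R.~Busa-Fekete, I.~Heged\H{u}s, R.~Orm\'andi, M.~Jelasity, and B.~K\'egl. Gossip-based distributed stochastic bandit algorithms. In \emph{ICML}, 2013.
\bibitem{TZZ19} C.~Tao, Q.~Zhang, and Y.~Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. In \emph{FOCS}, 2019. arXiv:1904.03293.
\bibitem{WWSMS18} B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan, and N.~Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. In \emph{NeurIPS}, 2018. arXiv:1805.10222.
\end{thebibliography}

\appendix

\section{Probability Tools}

\begin{lemma}[Hoeffding's inequality, maximal form]\label{lem:hoeffding}
If $X_1,\dots,X_m$ are independent with values in $[0,1]$, then for every $s\ge0$,
\[
\Pr\Big[\max_{j\le m}\sum_{i\le j}(X_i-\bE[X_i])\ge s\Big]\le e^{-2s^2/m}.
\]
The same bound holds for downward deviations.
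\end{lemma}

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
If $X$ is a sum of independent indicators and $k\ge6\,\bE[X]$, then $\Pr[X\ge k]\le2^{-k}$.
\end{lemma}

\begin{lemma}[Expander mixing lemma \cite{AC88}]\label{lem:mixing}
Suppose that the nontrivial adjacency eigenvalues of a $D$-regular graph on $K$ vertices are at most $\theta$ in absolute value. Then the number of edges between disjoint sets $A$ and $B$ satisfies $e(A,B)\le D|A||B|/K+\theta\sqrt{|A||B|}$.
\end{lemma}

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sparse}}

We may assume $R\ge\log_2^2K$, since otherwise the given random schedule works. Let $g=\lfloor R/\log_2^2K\rfloor$, and replace each schedule $\tau$ by
\[
\tau'_v=g\big(\lceil\tau_v/g\rceil+\ell_v(\tau)\big).
\]
These rounds are multiples of $g$ and are at most $R+g(1+\log_2K)\le(1+2/\log_2K)R$. So $O(\ln^2K)$ rounds are active. It remains to show that $w_v(\tau')\ge w_v(\tau)/2$.

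Let $\ell=\ell_v(\tau)$ and sort $W_v(\tau)$ by joining round. If $u$ is the $j$-th member, then $W_u(\tau)\subseteq W_v(\tau)$, and all other members of $W_u(\tau)$ join strictly before $u$. Hence $w_u(\tau)\le j$. So the first $2^\ell-1$ members $u$ have level less than $\ell$, and for each of them
\[
\tau'_v-\tau'_u\ge\tau_v-(\tau_u+g)+g\ge\mathrm{dist}(u,v).
\]
These agents and $v$ itself belong to $W_v(\tau')$. Therefore $w_v(\tau')\ge2^\ell>w_v(\tau)/2$. \qed

\subsection{The Second Graph in Theorem~\ref{thm:sep}}

We use a random generating set, as in \cite{AR94}. Put each nonzero element of $\mathbb F_2^{5k}$ into $S$ independently with probability $p=(D-\sqrt{D\ln K})/K$. The following all hold with probability $1-o(1)$.
\begin{itemize}
\item We have $D-2\sqrt{D\ln K}\le|S|\le D$, by Chebyshev's inequality.
\item For every nontrivial character $\chi$, we have $|\sum_{s\in S}\chi(s)|=O(\sqrt{D\ln K})$. The sum has mean $-p$ and variance at most $D$, so this follows from Bernstein's inequality and a union bound.
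\item Every nonzero $x$ is a sum of two elements of $S$. There are $K/2-1$ disjoint pairs of nonzero elements with sum $x$, so this fails for a given $x$ with probability $(1-p^2)^{K/2-1}=e^{-\Omega(K^{3/5})}$.
\end{itemize}
Fix such a set, and add arbitrary nonzero elements until its size is $D$. This changes each character sum by $O(\sqrt{D\ln K})$. The nontrivial eigenvalues of the resulting Cayley graph are exactly the nontrivial character sums, and its diameter is two. \qed

\end{document}
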